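# Optimization Transfer for $l_p$ Loss with Convex Penalizations: Global Convergence from One Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof that the generic iterative procedure (GIP) of Zhou and Cheng converges from every initialization point. We evaluate the surrogate at one point between the current iterate and the solution, and take an upper limit. The argument needs no descent property, limit of surrogates, optimality condition, or Lipschitz gradient, and it solves no recursion. It also corrects the original statement: with a fixed dampening value $\epsilon>0$, the limit minimizes a dampened cost and may differ from the announced minimizer. We recover the announced limit whenever it is true, with or without dampening, and for every problem instance when the dampening is removed slowly. The linear rate follows from the same inequality.

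**Keywords:** Convex function, generic iterative procedure, global convergence, iterative re-weighted least squares, $l_p$ loss function, majorization-minimization

## 1. Introduction

### 1.1 $l_p$ Learning Problems and the GIP

Ridge regression, the lasso, and penalized least absolute deviations all have the form

$$\min_{w\in\mathcal D}\{L(w)+\lambda f(w)\},\qquad L(w)=\tfrac1p\|y-Aw\|_p^p. \tag{1}$$

Here $A\in\mathbb R^{m\times n}$, $y\in\mathbb R^m$, $p\in[1,2]$, $\lambda>0$, the function $f$ is convex, and $\mathcal D\subset\mathbb R^n$ is nonempty, compact and convex. Zhou and Cheng replace $f$ by a smooth, strictly convex $f_\mu$, which gives the cost

$$C_\mu(w)=L(w)+\lambda f_\mu(w). \tag{2}$$

Their GIP minimizes a sequence of quadratic surrogates for this cost. Their main result, Theorem 1, asserts that from any $w^0\in\mathcal D$ the iterates tend to the minimizer $\hat w_\mu$ of $C_\mu$.

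### 1.2 Why a New Proof

The original proof has three steps: the cost decreases, every limit point minimizes its own surrogate, and such a point is optimal. We show that none of the three is needed.

The statement also requires care. The GIP caps its least squares weights by means of a preset $\epsilon>0$, while the original proof uses identities that hold only as $\epsilon\to0$. Section 4.1 gives a one-dimensional instance in which the iterates miss $\hat w_\mu$ for every $\epsilon>0$. The literal statement therefore cannot be proved. We instead determine the limit in all cases, under the original hypotheses.

### 1.3 Proposed Approach, Main Steps

We first write down the cost that the surrogates majorize and touch. If $\delta_k$ is the optimality gap of the $k$-th iterate for this cost, one evaluation of the surrogate gives

$$\delta_{k+1}\le(1-t)\delta_k+Bt^2\qquad\text{for all }t\in(0,1],$$

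with a constant $B$. Hence $\limsup\delta_k\le Bt$ for every such $t$, and the gap tends to zero.

### 1.4 Summary of Contributions and Organization

- We prove global convergence of the GIP and identify its limit (Theorem 1 and Corollary 1). The whole convergence proof consists of Lemma 1 and Equations (9) and (10).
- We derive the linear rate from the same calculation (Theorem 2).
- We prove convergence to $\hat w_\mu$ itself under both readings of "$\epsilon\to0$". For $\epsilon=0$ we give a necessary and sufficient condition (Theorem 3). For slowly decreasing $\epsilon$ we need no further condition on the data or the initialization (Theorem 4).

Section 2 compares the argument with earlier ones. Section 3 contains the proof, Section 4 examines the dampening value, and Section 5 concludes.

## 2. Related Work

We review three lines of work: limit-point proofs for majorization-minimization (MM), quantitative proofs for MM, and iterative re-weighted least squares (IRLS).

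The classical MM proof shows that limit points are fixed points and then that fixed points are stationary; see the survey of Lange et al. (2021). The proof of Zhou and Cheng is of this kind. The most economical version we know is that of Razaviyayn et al. (2013, Theorem 1 and Corollary 1). Bissantz et al. (2009) had already established convergence for quadratic majorants of convex functionals on convex sets.

The closest work is Mairal (2013, Lemma 2.1 and Proposition 2.2), who follows Nesterov (2013). **The comparison point on the segment toward the solution comes from these papers**, and the resulting inequality is also familiar from the method of Frank and Wolfe (1956). Mairal bounds the surrogate error through its Lipschitz gradient. He then optimizes the position on the segment, distinguishes two cases, and solves a nonlinear recursion. This gives an $O(1/k)$ rate for a wide class of surrogates.

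Our proof is a reduction of his that keeps only the comparison point. We expand the quadratic surrogate exactly, so the error needs no regularity, and one upper limit replaces the rest. Table 1 summarizes the difference. Because it uses less, our proof also applies to the undampened iteration with zero residuals at the solution (Theorem 3), where the hypotheses of both earlier approaches fail.

**Table 1:** Ingredients of the proofs as written, apart from majorization, convexity and compactness.

| Ingredient | Zhou and Cheng; Razaviyayn et al. | Mairal | Theorem 1 |
|---|---|---|---|
| Monotone cost values | yes | yes | no |
| Limit of surrogates along a subsequence | yes | no | no |
| First-order optimality conditions | yes | no | no |
| Lipschitz gradient of the surrogate error | no | yes | no |
| Optimized step, case split, nonlinear recursion | no | yes | no |
| Comparison point on a segment | no | yes | yes |

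On the IRLS side, Lemma 1 is a classical inequality of robust regression (Huber, 1981), which we reprove. The link between capped weights and a Huber-type loss is also well known (see, e.g., Peng et al., 2022). Beck (2015) obtains rates for IRLS through alternating minimization. Diening et al. (2020) study capped weights for the $p$-Poisson problem, proving a linear rate for a fixed cap and convergence as the cap is gradually removed. That undampened re-weighting can stall is known from Weiszfeld's algorithm (Kuhn, 1973).

## 3. Theoretical Analysis of the Generic Iterative Procedure

We describe the two surrogates, combine them, and then prove convergence and the rate.

### 3.1 Notations and Preliminary

Throughout, $f_\mu$ is continuously differentiable and strictly convex on $\mathcal D$. The residual vector is $r(w)=y-Aw$, the $k$-th iterate is $w^k$, and $\|d\|_H^2=d^THd$. In this section $\epsilon>0$ is fixed.

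### 3.2 Quadratic Surrogate for $f_\mu(w)$

At step $k$ the penalization is replaced by

$$g_k(w)=f_\mu(w^k)+\nabla f_\mu(w^k)^T(w-w^k)+\tfrac12\|w-w^k\|^2_{Q_F^k}. \tag{3}$$

As in Zhou and Cheng (their Equation (4) and footnote 4), the symmetric positive definite matrices $Q_F^k$ are bounded and are chosen so that

$$f_\mu(w)\le g_k(w)\qquad\text{for all }w\in\mathcal D. \tag{4}$$

Their choice is $Q_F^k=\kappa\nabla^2f_\mu(w^k)$, for a smooth $f_\mu$ with positive definite Hessian. By compactness, $\sigma I\preceq\nabla^2f_\mu\preceq\Lambda I$ on $\mathcal D$ for some $0<\sigma\le\Lambda$. Taylor's formula then gives Equation (4) for every $\kappa\ge\Lambda/\sigma$.

**Remark (the size of $\kappa$):** Requiring only $\kappa>1$ would not suffice. With $A=0$, $f_\mu(w)=\sqrt{1+w^2}$, $w^0=\sqrt{2\kappa-1}$ and $\mathcal D=[-w^0,w^0]$, the update below is $w\mapsto w-w(1+w^2)/\kappa$. The iterates alternate between $\pm w^0$.

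### 3.3 IRLS Surrogate for $l_p$ Loss

Define the weight function and the dampened loss by

$$\rho_\epsilon(u)=\max(|u|,\epsilon)^{p-2},\qquad
h_\epsilon(u)=\begin{cases}\frac1p|u|^p,&|u|\ge\epsilon,\\[2pt] \frac12\epsilon^{p-2}u^2+(\frac1p-\frac12)\epsilon^p,&|u|<\epsilon.\end{cases} \tag{5}$$

The exponent $p-2$ is the normalization required by the tangency condition and the update of Zhou and Cheng (their Equations (11) and (16)). The derivative $h_\epsilon'(u)=u\rho_\epsilon(u)$ is continuous and nondecreasing, so $h_\epsilon$ is convex.

**Lemma 1** *For all real $u$ and $v$,*

$$h_\epsilon(v)\le h_\epsilon(u)+\tfrac12\rho_\epsilon(u)(v^2-u^2)=h_\epsilon(u)+h_\epsilon'(u)(v-u)+\tfrac12\rho_\epsilon(u)(v-u)^2. \tag{6}$$

Proof: The first expression minus the second equals $\int_{|u|}^{|v|}s\,(\rho_\epsilon(s)-\rho_\epsilon(u))\,ds$. Since $\rho_\epsilon$ is nonincreasing on $(0,\infty)$, this is at most zero for either order of the endpoints. The equality follows from $v^2-u^2=2u(v-u)+(v-u)^2$. ■

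### 3.4 Optimization Transfer

We omit the stopping test of the GIP, because the theorem concerns the infinite sequence.

**Algorithm 1** The GIP of Zhou and Cheng

**Initialize** $w^0\in\mathcal D$ arbitrarily.

**For** $k=0,1,2,\dots$, set $Q_L^k=\operatorname{diag}\big(\rho_\epsilon(r_i(w^k))\big)$ and

$$w^{k+1}=\arg\min_{w\in\mathcal D}\Big\{\tfrac12\|r(w)\|^2_{Q_L^k}+\lambda g_k(w)\Big\}. \tag{7}$$

The cost associated with this iteration is

$$\Phi_\epsilon(w)=\sum_{i=1}^m h_\epsilon(r_i(w))+\lambda f_\mu(w). \tag{8}$$

It is continuous and strictly convex, so it has a unique minimizer $\hat w_{\mu,\epsilon}$ on $\mathcal D$. Setting $h_0(u)=|u|^p/p$ gives $\Phi_0=C_\mu$ and $\hat w_{\mu,0}=\hat w_\mu$.

Let $G_k$ be the objective in Equation (7), shifted by a constant so that $G_k(w^k)=\Phi_\epsilon(w^k)$. Sum Equation (6) over $i$ with $u=r_i(w^k)$ and $v=r_i(w)$, and add $\lambda$ times Equation (4). For all $w\in\mathcal D$ this gives

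$$\Phi_\epsilon(w)\le G_k(w)=\Phi_\epsilon(w^k)+\nabla\Phi_\epsilon(w^k)^T(w-w^k)+\tfrac12\|w-w^k\|^2_{H_k}, \tag{9}$$

where $H_k=A^TQ_L^kA+\lambda Q_F^k$.

**Remark (the closed-form update):** Equation (7) is Equation (15) of Zhou and Cheng. They solve it by the formula for the unconstrained minimizer, which is valid whenever that point lies in $\mathcal D$. For an unconstrained problem with coercive $f_\mu$ and with Equation (4) valid on $\mathbb R^n$, take $\mathcal D=\{\Phi_\epsilon\le\Phi_\epsilon(w^0)\}$. The unconstrained updates stay in this set, since $\Phi_\epsilon(w^{k+1})\le G_k(w^{k+1})\le G_k(w^k)=\Phi_\epsilon(w^k)$.

### 3.5 Global Convergence

**Theorem 1** *For every $w^0\in\mathcal D$, the iterates of Algorithm 1 converge to $\hat w_{\mu,\epsilon}$.*

Proof: Write $z=\hat w_{\mu,\epsilon}$, $d^k=z-w^k$ and $\delta_k=\Phi_\epsilon(w^k)-\Phi_\epsilon(z)\ge0$. The weights are at most $\epsilon^{p-2}$, and $Q_F^k$ and $\mathcal D$ are bounded, so $B=\sup_k\frac12\|d^k\|_{H_k}^2$ is finite. Convexity gives $\nabla\Phi_\epsilon(w^k)^Td^k\le-\delta_k$.

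For $t\in(0,1]$ the point $w^k+td^k$ lies in $\mathcal D$, so Equations (7) and (9) yield

$$\delta_{k+1}\le G_k(w^{k+1})-\Phi_\epsilon(z)\le G_k(w^k+td^k)-\Phi_\epsilon(z)\le(1-t)\delta_k+Bt^2. \tag{10}$$

The number $\delta=\limsup_k\delta_k$ is finite because $\Phi_\epsilon$ is bounded on $\mathcal D$. It satisfies $\delta\le(1-t)\delta+Bt^2$, that is, $\delta\le Bt$. Since $t$ is arbitrary, $\delta_k\to0$.

By compactness and the uniqueness of $z$, the function $\Phi_\epsilon-\Phi_\epsilon(z)$ has a positive lower bound on the part of $\mathcal D$ outside any open ball around $z$. Hence $w^k\to z$. ■

This completes the convergence proof. It shows that the iterates tend to $\hat w_\mu$ exactly when $\hat w_{\mu,\epsilon}=\hat w_\mu$, so it covers every instance in which the original assertion is true. The next corollary compares the two points.

**Corollary 1** *The limit $\hat w_{\mu,\epsilon}$ has the following properties.*

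1. *It equals $\hat w_\mu$ if $p=2$, or if $|r_i(\hat w_\mu)|\ge\epsilon$ for all $i$.*
2. *It tends to $\hat w_\mu$ as $\epsilon\to0$.*
3. *If $f_\mu\to f$ uniformly on $\mathcal D$, its distance to the solution set of Equation (1) tends to zero as $(\mu,\epsilon)\to(0,0)$.*

Proof: Let $0\le\epsilon'\le\epsilon$. The even continuous function $h_\epsilon-h_{\epsilon'}$ vanishes for $|u|\ge\epsilon$ and is at most $\epsilon^p/2$ at $u=0$. For $u>0$ its derivative is $u(\rho_\epsilon(u)-\rho_{\epsilon'}(u))\le0$. Therefore

$$\Phi_{\epsilon'}\le\Phi_\epsilon\le\Phi_{\epsilon'}+m\epsilon^p/2. \tag{11}$$

In the cases of item 1, the inequality $C_\mu\le\Phi_\epsilon$ is an equality at $\hat w_\mu$, so $\hat w_\mu$ minimizes $\Phi_\epsilon$. In general,

$$C_\mu(\hat w_{\mu,\epsilon})\le\Phi_\epsilon(\hat w_{\mu,\epsilon})\le\Phi_\epsilon(\hat w_\mu)\le C_\mu(\hat w_\mu)+m\epsilon^p/2.$$

It follows that the optimality gap of $\hat w_{\mu,\epsilon}$ in Equation (1) is at most $m\epsilon^p/2+2\lambda\sup_{\mathcal D}|f_\mu-f|$. Items 2 and 3 follow from these two bounds by the compactness argument that ends the proof of Theorem 1. In item 3, $f$ is continuous as a uniform limit of continuous functions. ■

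### 3.6 Convergence Rate

We keep the notation $z$, $d^k$, $\delta_k$ and specialize to the matrices of Zhou and Cheng.

**Theorem 2** *Suppose in addition that $f_\mu$ is twice continuously differentiable, that $\nabla^2f_\mu\succeq\sigma I$ on $\mathcal D$ with $\sigma>0$, and that $Q_F^k=\kappa\nabla^2f_\mu(w^k)$ with $\kappa\ge1$. Choose $M$ with $H_k\preceq MI$ for all $k$, and put $\theta=\lambda\sigma/M\in(0,1]$. Then for every $k$,*

$$\delta_{k+1}\le(1-\theta)\delta_k\qquad\text{and}\qquad\|d^{k+1}\|^2_{H_k}\le(1-\theta)\|d^k\|_{H_k}^2.$$

Proof: Since $\Phi_\epsilon$ is strongly convex with modulus $\lambda\sigma$, we now have $\nabla\Phi_\epsilon(w^k)^Td^k\le-\delta_k-\frac\theta2\|d^k\|^2_{H_k}$. The last step of Equation (10) improves to

$$G_k(w^k+td^k)-\Phi_\epsilon(z)\le(1-t)\delta_k+\tfrac12t(t-\theta)\|d^k\|^2_{H_k}. \tag{12}$$

Taking $t=\theta$ proves the first claim. Since $w^{k+1}$ minimizes $G_k$ on $\mathcal D$, we have $\nabla G_k(w^{k+1})^Td^{k+1}\ge0$, and so

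$$G_k(z)\ge G_k(w^{k+1})+\tfrac12\|d^{k+1}\|^2_{H_k}\ge\Phi_\epsilon(z)+\tfrac12\|d^{k+1}\|^2_{H_k}.$$

Equation (12) with $t=1$ then proves the second claim. ■

By Theorem 1 and continuity, $H_k$ tends to a positive definite matrix $H_\infty$. Unless the iteration reaches $z$ in finitely many steps, the ratio of successive errors in the norm $\|\cdot\|_{H_\infty}$ therefore has upper limit at most $\sqrt{1-\theta}$.

## 4. Fixed, Absent, and Vanishing Dampening

Theorem 1 does not depend on this section. Here we show that the correction to the original statement is necessary, and that the same argument reaches $\hat w_\mu$ when the dampening is removed.

### 4.1 A One-dimensional Example

Take $m=n=1$, $A=1$, $y=0$, $p=\lambda=1$ and $\mathcal D=[-2,2]$. Let $f_\mu(w)=\frac12(w-b)^2$ with $0<b\le2$, and let $Q_F^k=\kappa>1$. All the hypotheses hold, and the update is

$$w^{k+1}=\frac{(\kappa-1)w^k+b}{\kappa+\rho_\epsilon(w^k)}\in\mathcal D.$$

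For $b=\frac12$ we have $\hat w_\mu=0$, whereas the iterates converge to $\hat w_{\mu,\epsilon}=\epsilon/(2+2\epsilon)$. Thus the literal statement fails for every $\epsilon>0$.

For $b=2$ we have $\hat w_\mu=1$. Starting from $w^0=0$ gives $w^1=2/(\kappa+1/\epsilon)$, which tends to $0$ as $\epsilon\to0$. The limiting update is stuck at a non-optimal point. Thus setting $\epsilon=0$ does not rescue the statement for arbitrary initializations either.

### 4.2 The Undampened Iteration

Let $p<2$ and $\epsilon=0$. The original proof passes to the limit in the surrogates, which presupposes finite weights at the iterates and at their limit points. The following theorem assumes less, since it allows zero residuals at the solution.

**Theorem 3** *Run Algorithm 1 with $\epsilon=0$, and suppose that no iterate has a zero residual. Then $w^k\to\hat w_\mu$ if and only if $\inf_k|r_i(w^k)|>0$ for every $i$ with $r_i(\hat w_\mu)\ne0$.*

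Proof: The condition is necessary, because a sequence of nonzero numbers with a nonzero limit is bounded away from zero.

For sufficiency, Lemma 1 and its proof remain valid when $\epsilon=0$ and $u\ne0$. The convex function $\Phi_0=C_\mu$ is differentiable at each iterate, so Equation (9) holds. The proof of Theorem 1 therefore applies with $z=\hat w_\mu$, provided that $B<\infty$. The $i$-th residual contributes

$$|r_i(w^k)|^{p-2}\big(r_i(w^k)-r_i(z)\big)^2$$

to $\|d^k\|^2_{H_k}$. If $r_i(z)\neq0$, this is bounded by hypothesis. If $r_i(z)=0$, it equals $|r_i(w^k)|^p$, which is also bounded. ■

### 4.3 Vanishing Dampening

Letting $\epsilon$ decrease during the iteration gives the announced conclusion without exceptions.

**Theorem 4** *Run Algorithm 1 with $\epsilon_k>0$ at step $k$, where $\epsilon_k$ decreases to $0$ and $\sum_k\epsilon_k^{2-p}=\infty$; for example, $\epsilon_k=1/(k+1)$. Then $w^k\to\hat w_\mu$ for every $w^0\in\mathcal D$.*

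Proof: Put $z=\hat w_\mu$, $d^k=z-w^k$ and $\delta_k=\Phi_{\epsilon_k}(w^k)-C_\mu(z)$. Choose $K$ so that $B_k=K\epsilon_k^{p-2}\ge\max(1,\frac12\|d^k\|^2_{H_k})$ for all $k$. By Equation (11), we have $\Phi_{\epsilon_{k+1}}\le\Phi_{\epsilon_k}\le G_k$ and $\Phi_{\epsilon_k}(z)\le C_\mu(z)+m\epsilon_k^p/2$. The calculation in Equation (10) therefore gives

$$\delta_{k+1}\le(1-t)\delta_k+tm\epsilon_k^p/2+B_kt^2,\qquad t\in(0,1].$$

Fix $s\in(0,1]$ and take $t=t_k=s/B_k$. Once $m\epsilon_k^p/2\le s$, we obtain

$$\delta_{k+1}-2s\le(1-t_k)(\delta_k-2s).$$

Since $\sum_kt_k=\infty$, the products of the factors $1-t_k$ tend to zero, and so $\limsup_k\delta_k\le2s$. As $s$ is arbitrary and $0\le C_\mu(w^k)-C_\mu(z)\le\delta_k$, we have $C_\mu(w^k)\to C_\mu(z)$. Compactness and uniqueness give $w^k\to z$ as before. ■

## 5. Discussions and Conclusion

Global convergence of the GIP follows from a scalar majorization inequality and one evaluation of the surrogate. The same calculation gives the linear rate and shows when the limit is the undampened minimizer.

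Zhou and Cheng also ask whether the GIP tolerates inexact inner solvers. Suppose that $\epsilon>0$ is fixed and that $w^{k+1}\in\mathcal D$ satisfies only $G_k(w^{k+1})\le\min_{\mathcal D}G_k+e_k$, with $e_k\to0$. This adds $e_k$ to the right side of Equation (10), and the extra term disappears in the upper limit. Theorem 1 therefore still holds, even if the errors are not summable and the cost is not monotone. Rates under relative errors are given by Lee and Wright (2019). We have not determined whether the divergence condition in Theorem 4 can be dropped.

## References

A. Beck. On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes. *SIAM Journal on Optimization*, 25(1):185–209, 2015.

N. Bissantz, L. Dümbgen, A. Munk, and B. Stratmann. Convergence analysis of generalized iteratively reweighted least squares algorithms on convex function spaces. *SIAM Journal on Optimization*, 19(4):1828–1845, 2009.

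L. Diening, M. Fornasier, R. Tomasi, and M. Wank. A relaxed Kačanov iteration for the $p$-Poisson problem. *Numerische Mathematik*, 145:1–34, 2020.

M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3:95–110, 1956.

P. J. Huber. *Robust Statistics*. Wiley, 1981.

H. W. Kuhn. A note on Fermat's problem. *Mathematical Programming*, 4:98–107, 1973.

K. Lange, J.-H. Won, A. Landeros, and H. Zhou. Nonconvex optimization via MM algorithms: Convergence theory. arXiv:2106.02805, 2021.

C.-P. Lee and S. J. Wright. Inexact successive quadratic approximation for regularized optimization. *Computational Optimization and Applications*, 72:641–674, 2019.

J. Mairal. Optimization with first-order surrogate functions. In *Proceedings of the International Conference on Machine Learning*, 2013. arXiv:1305.3120.

Y. Nesterov. Gradient methods for minimizing composite functions. *Mathematical Programming*, 140:125–161, 2013.

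L. Peng, C. Kümmerle, and R. Vidal. Global linear and local superlinear convergence of IRLS for non-smooth robust regression. arXiv:2208.11846, 2022.

M. Razaviyayn, M. Hong, and Z.-Q. Luo. A unified convergence analysis of block successive minimization methods for nonsmooth optimization. *SIAM Journal on Optimization*, 23(2):1126–1153, 2013.

H. Zhou and Q. Cheng. Optimization transfer and projective scaling strategy for $l_p$ loss with convex penalizations. Manuscript, Southern Illinois University Carbondale.
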